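\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\title{Linearization and Metric Regularity of DC Constraint Systems: Exact Conditions in Terms of Quasidifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine when the quasidifferentials of finitely many DC (difference-of-convex) constraints at one point of $\R^n$
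force these constraints to be regular near the point. For $l$ equations with $2 \le l \le n$, all DC mappings with
prescribed quasidifferentials are metrically regular if and only if the faces of the quasidifferentials exposed by each
nonzero direction satisfy a linear independence condition. This happens exactly when every such mapping coincides with
its directional derivative after a local DC change of variables with DC inverse. For systems that include inequalities
we give criteria of the same kind for metric regularity and for error bounds. Under the latter criterion the feasible
set is locally DC homeomorphic to the linearized cone. The changes of variables come from a submersion theorem: a DC
mapping from a Banach space to $\R^l$ that satisfies Clarke's maximal rank condition is a linear projection in suitable
local DC coordinates. In particular, it has a local DC right inverse.
\end{abstract}

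\section{Introduction}

For a smooth system of equations, surjectivity of the derivative at a solution settles the local theory. It is
equivalent to metric regularity, and it provides coordinates in which the system equals its linearization.
Quasidifferential calculus \cite{DemRub} replaces a gradient by a pair of convex sets, and one would like to know which
property of these pairs plays the role of surjectivity.

Dolgopolik \cite{Dolg} proved that a condition of Mangasarian--Fromovitz type, q.d.-MFCQ, implies metric regularity and
a multiplier rule when the quasidifferentials are outer semicontinuous. He also showed that this condition is not
necessary, and that in finite dimensions it implies the corresponding condition on Clarke subdifferentials. It fails
already for the regular equation $|x_1| - |x_2| = 0$. The necessary and sufficient condition of \cite{Dolg} has to be
checked on a whole neighbourhood. The constraint qualifications of \cite{Shapiro,Dolg2} involve only one point, but they
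are sufficient conditions aimed at tangent cones and multipliers.

Our first goal is to find the exact one-point condition for DC constraints in $\R^n$. We fix the quasidifferentials at a
point and ask when \emph{all} DC systems with these quasidifferentials are regular. The answer is a
Mangasarian--Fromovitz condition on the faces exposed by nonzero directions. It has to be supplemented by a sign
condition only for a single equation and for systems without equations (Theorem~\ref{Thm_MR}). For $l \le n$ equations,
the same face condition holds if and only if every such mapping $F$ can be written locally as $F = H \circ \Phi$, where
$H$ is its directional derivative and both $\Phi$ and $\Phi^{-1}$ are DC (Theorem~\ref{Thm_Lin}).

The main step is a submersion theorem within the DC class, which we prove for mappings from a Banach space to $\R^l$
(Theorem~\ref{Thm_Sub}). For a square finite dimensional system whose Clarke Jacobian is nonsingular, a DC inverse
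exists by the theorems of Clarke \cite{Clarke} and Vesel\'{y} and Zaj\'{\i}\v{c}ek \cite{VZ}. These two theorems are
also used in Zhang's recent transversality theory for DC manifolds \cite{Zhang}. For underdetermined Lipschitz systems,
maximal rank is known to give openness \cite{Pourciau}, a continuous right inverse \cite{AIZ} and, on compact manifolds,
approximation by smooth fibrations \cite{Kondo}. However, such a system cannot always be made square by appending linear
equations \cite{BartlFabian}. Accordingly, the stability theorem of \cite{JRS} for complementarity constraints assumes a
stronger rank condition. We show that for DC mappings maximal rank alone yields DC coordinates in which the mapping is a
projection, although the appended equations may have to be nonlinear (Example~\ref{Ex_NoLinear}).

As an application, we characterize the quasidifferentials in $\R^n$ that guarantee an error bound for all DC systems of
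equalities and inequalities having them (Theorem~\ref{Thm_EB}). Under this condition the optimality conditions of
\cite{Dolg} hold, and a DC program is locally equivalent to a DC program on its linearized cone.

Section~\ref{Sec_Prelim} contains the facts about DC functions that we need. The submersion theorem is proved in
Section~\ref{Sec_Sub}. Linearization and metric regularity are studied in Section~\ref{Sec_Lin}, and error bounds and
optimality conditions in Section~\ref{Sec_Opt}.

\section{DC Functions and Their Quasidifferentials}
\label{Sec_Prelim}

All Banach spaces are real. The Euclidean norm is denoted by $|\cdot|$, the distance from $x$ to a set $A$ by $d(x, A)$,
and the closed $\eps$-neighbourhood of $A \subset \R^n$ by $A^{\eps}$. We write $[t]_+ = \max\{t, 0\}$.

\begin{definition}
A real function on an open subset of a Banach space is \emph{DC} if near each point it is the difference of two
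Lipschitz convex functions. A mapping between Banach spaces is called DC here if it is the sum of a continuous affine
mapping and a mapping with finite dimensional range and DC coordinates. A \emph{DC homeomorphism} is a homeomorphism
between open sets that is DC together with its inverse.
\end{definition}

We use two results of \cite{VZ}. First, a composition of DC mappings is DC (Theorem~4.2 there; the finite dimensional
case is due to Hartman \cite{Hartman}). Hence sums, finite maxima and minima, and Euclidean norms preserve the DC
property. Second, there is the \emph{mixing lemma} (Lemma~4.8 there): a continuous function whose value at each point is
the value of one of finitely many given DC functions is DC. Recall also that a Lipschitz convex function on a ball
extends to a Lipschitz convex function on the whole space.

A local decomposition $f = g - h$ into continuous convex functions gives the \emph{quasidifferential}
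$\mathscr{D} f(x) = [\partial g(x), -\partial h(x)]$ and the \emph{quasidifferential sum}
$[\mathscr{D} f(x)]^+ = \partial g(x) - \partial h(x)$. All quasidifferentials of DC functions in this paper arise in this
way. The directional derivative satisfies
\begin{equation} \label{DirDer}
  \min_{q \in [\mathscr{D} f(x)]^+} \langle q, v \rangle \le f'(x, v)
  \le \max_{q \in [\mathscr{D} f(x)]^+} \langle q, v \rangle .
\end{equation}
The functions $g'(\cdot, \pm v)$ and $h'(\cdot, \pm v)$ are upper semicontinuous. Therefore the same bounds hold for all
cluster values of $f'(x', v)$ as $x' \to x$.

Sets $A_1, \ldots, A_l$ are \emph{linearly independent} if $0 \notin \sum_k \lambda_k A_k$ for every $\lambda \ne 0$. For
compact subsets of $\R^n$ this property passes to sufficiently small neighbourhoods.

The next lemma produces all our implicit DC mappings. Its proof adapts that of the DC inverse function theorem
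\cite[Theorem~5.2]{VZ}, in the form given in \cite[Proposition~4.12]{Zhang}.

\begin{lemma} \label{Lem_DC}
Let $V$ be open in a Banach space, $W \subset \R^n$ be open, and $\Psi \colon V \times W \to \R$ be Lipschitz and DC.
Suppose that $\varphi \colon V \to W$ and $c > 0$ satisfy
$$
  \Psi(x, \varphi(x)) = 0, \qquad \Psi(x, v) \ge c |v - \varphi(x)| \quad \forall (x, v) \in V \times W.
$$
Then $\varphi$ is Lipschitz and DC.
\end{lemma}

\begin{proof}
The inequality $c|\varphi(x) - \varphi(x')| \le \Psi(x', \varphi(x)) - \Psi(x, \varphi(x))$ shows that $\varphi$ is
Lipschitz. The DC property is local, so we may assume that $V$ and $W$ are balls and $\Psi = \beta - \alpha$, where
$\alpha$ and $\beta$ are Lipschitz and convex. For $q \in \R^n$ the function
$\tau_q(x) = \inf_{v \in W} \{ \beta(x, v) - \langle q, v \rangle \}$ is Lipschitz and convex.

Let $q_0$ be a subgradient of $\alpha(x, \cdot)$ at $\varphi(x)$. If $|q - q_0| \le c$, then
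$$
  \beta(x, v) - \beta(x, \varphi(x)) \ge \langle q_0, v - \varphi(x) \rangle + c|v - \varphi(x)|
  \ge \langle q, v - \varphi(x) \rangle,
$$
so the infimum defining $\tau_q(x)$ is attained at $\varphi(x)$. The vectors $q_0$ form a bounded set. Fix a finite
$c/2$-net of this set. For every $x$ there is a point $q$ of the net such that
$$
  \varphi_i(x) = \frac{2}{c} \big( \tau_q(x) - \tau_{q + c e_i / 2}(x) \big), \qquad i = 1, \ldots, n,
$$
where $e_i$ are the coordinate vectors. The mixing lemma completes the proof.
\end{proof}

\section{A Submersion Theorem for DC Mappings}
\label{Sec_Sub}

The DC property is easily lost in limits and in infinite gluing constructions. We therefore build the new coordinates in
finitely many steps, each of which acts on a whole family of balls whose radii are given by a DC function.

\subsection{Charts and Deformations}

In this subsection and the next one, $E = \R^n \times Z$, where $Z$ is a Banach space of parameters and
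$\|(\xi, z)\| = |\xi| + \|z\|$. We identify $\R^n$ with $\R^n \times \{0\}$ and call the sets $x + \R^n$ \emph{slices}.
Vectors of $\R^n$ and matrices with $n$ columns act on $E$ through the first component. We use balls and Lipschitz
constants along slices:
$$
  B(x, r) = \{ x + v \mid v \in \R^n, \ |v| < r \}, \qquad
  \lip G = \sup_{x \in E, \ v \in \R^n \setminus \{0\}} \frac{|G(x + v) - G(x)|}{|v|} .
$$

Let $\mathcal{L}$ be the class of globally Lipschitz DC mappings from $E$ to Euclidean spaces. Let $\mathcal{H}$ consist
of the mappings $\Phi = \id + \varphi$, where $\varphi \in \mathcal{L}$ takes values in $\R^n$, such that
$|\Phi(x + v) - \Phi(x)| \ge c|v|$ for some $c > 0$ and all $x \in E$, $v \in \R^n$. By invariance of domain, such a $\Phi$
maps every slice onto itself. Lemma~\ref{Lem_DC} with $\Psi(x, v) = |v + \varphi(x + v)|$ shows that
$\Phi^{-1} \in \mathcal{H}$. Thus $\mathcal{H}$ is a group of DC homeomorphisms of $E$.

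For $w \in \mathcal{L}$, let $\mathcal{H}_w$ be the set of $\Phi \in \mathcal{H}$ such that
$|\Phi(x) - x| \le C|w(x)|$ for some $C$ and all $x$. Since $w$ is Lipschitz, $\mathcal{H}_w$ is closed under composition.

\begin{definition}
Let $G \colon E \to \R^l$ belong to $\mathcal{L}$. A \emph{chart} for $G$ with constant $\gamma > 0$ is a pair of mappings
$Q \colon E \to \R^{n - l}$ and $\sigma \colon E \to [0, +\infty)$ from $\mathcal{L}$ such that $\Theta = (G, Q)$ satisfies
$$
  |\Theta(x') - \Theta(x'')| \ge \gamma |x' - x''| \qquad \forall x \in E \quad \forall x', x'' \in B(x, \sigma(x)).
$$
Given any function $\rho \colon E \to [0, +\infty)$, we say that $G$ is \emph{flat at scale $\rho$} if it has finitely many
(possibly no) charts $(Q_i, \sigma_i)$ such that $\rho \le C \sum_i \sigma_i$ for some $C > 0$.
\end{definition}

If $G$ is flat at scales $\rho_1$ and $\rho_2$, then it is flat at every scale $\rho \le C(\rho_1 + \rho_2)$. A chart for
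$G$ with constant $\gamma$ is a chart with constant $\gamma/2$ for every $G_1 \in \mathcal{L}$ with
$\lip(G_1 - G) \le \gamma/2$. Hence flatness at a given scale is an open condition for the seminorm $\lip$. Note also
that, by invariance of domain,
\begin{equation} \label{Cover}
  \Theta\big( B(x, r) \big) \supset \{ y \in \R^n \mid |y - \Theta(x)| < \gamma r \}, \qquad 0 < r \le \sigma(x).
\end{equation}

\begin{lemma} \label{Lem_OneChart}
Let $(Q, \sigma)$ be a chart for $G$ with constant $\gamma$. Let $w \colon E \to \R^l$ belong to $\mathcal{L}$, with
$\lip w \le \gamma/2$ and $|w| \le \gamma\sigma/4$. Then $G \circ \Phi = G + w$ for some $\Phi \in \mathcal{H}_w$.
\end{lemma}

\begin{proof}
If $\sigma(x) > 0$, then by \eqref{Cover} there is a unique $\varphi(x) \in \R^n$ with $|\varphi(x)| < \sigma(x)$ and
\begin{equation} \label{DefPhi}
  \Theta(x + \varphi(x)) = \Theta(x) + (w(x), 0).
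\end{equation}
If $\sigma(x) = 0$, put $\varphi(x) = 0$. Then \eqref{DefPhi} and the inequalities $|\varphi| \le |w|/\gamma \le \sigma/4$
hold everywhere. The function
$$
  \Psi(x, v) = \big| \Theta(x + v) - \Theta(x) - (w(x), 0) \big| + \big[ |v| - \sigma(x)/4 \big]_+
$$
is Lipschitz and DC, and $\Psi(x, \varphi(x)) = 0$. For $|v| < \sigma(x)$ its first term is at least
$\gamma|v - \varphi(x)|$. For $|v| \ge \sigma(x)$ its second term is at least
$\frac34 |v| \ge \frac35 |v - \varphi(x)|$. Lemma~\ref{Lem_DC} gives $\varphi \in \mathcal{L}$.

It remains to check the lower bound for $\Phi = \id + \varphi$. Let $x$ and $x'$ lie in one slice, with
$\sigma(x') \le \sigma(x)$. If $|x - x'| \ge \sigma(x)$, then $|\varphi(x) - \varphi(x')| \le |x - x'|/2$, and so
$|\Phi(x) - \Phi(x')| \ge |x - x'|/2$. Otherwise $x' \in B(x, \sigma(x))$, and \eqref{DefPhi} yields
$$
  (\lip \Theta)\, |\Phi(x) - \Phi(x')| \ge |\Theta(x) - \Theta(x')| - |w(x) - w(x')| \ge \frac{\gamma}{2} |x - x'|.
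$$
Thus $\Phi \in \mathcal{H}_w$.
\end{proof}

\begin{lemma} \label{Lem_Step}
Let $G_* \colon E \to \R^l$ be flat at scale $\rho$, and let $w \colon E \to \R^l$ belong to $\mathcal{L}$. Then there are
$W \in \mathcal{L}$ and $\delta_0 > 0$ with the following properties:
\begin{enumerate}
\item $|w - W| \le |w|$ everywhere, and $W = w$ on the set $\{ |w| \le \rho \}$;
\item if $G \in \mathcal{L}$, $\lip(G - G_*) \le \delta_0$ and $|\delta| \le \delta_0$, then
$G \circ \Phi = G + \delta W$ for some $\Phi \in \mathcal{H}_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take charts $(Q_i, \sigma_i)$, $1 \le i \le N$, for $G_*$ with a common constant $\gamma$ and with
$\rho \le C \sum_i \sigma_i$. Let $W_0 = 0$, and obtain $W_i$ by truncating each coordinate of $w$ to the interval
$[-t_i, t_i]$, where $t_i = C(\sigma_1 + \ldots + \sigma_i)$. Then $W_i \in \mathcal{L}$, the mapping $W = W_N$ has the first
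property, and
$$
  |W_i - W_{i-1}| \le \min\big\{ |w|, \sqrt{l}\, C \sigma_i \big\}.
$$
If $\delta_0$ is small, then $(Q_i, \sigma_i)$ is a chart for $G + \delta W_{i-1}$ with constant $\gamma/2$, and
Lemma~\ref{Lem_OneChart} applies to the perturbation $\delta(W_i - W_{i-1})$. It gives $\Phi_i \in \mathcal{H}_w$ with
$(G + \delta W_{i-1}) \circ \Phi_i = G + \delta W_i$. Take $\Phi = \Phi_1 \circ \ldots \circ \Phi_N$.
\end{proof}

\begin{lemma} \label{Lem_Deform}
Let $G_0, w \colon E \to \R^l$ and $\sigma \colon E \to [0, +\infty)$ belong to $\mathcal{L}$. Suppose that each mapping
$G_\theta = G_0 + \theta w$, $\theta \in [0, 1]$, is flat at scale $\min\{ \sigma, |w| \}$. Then there are
$\tau \in (0, 1]$ and $\Phi \in \mathcal{H}_w$ such that $G_1 = G_0 \circ \Phi$ on $U_\tau = \{ |w| \le \tau\sigma \}$.
\end{lemma}

\begin{proof}
Write $\theta \rightsquigarrow \theta'$ if $G_{\theta'} = G_\theta \circ \Phi$ on $U_\tau$ for some $\tau > 0$ and
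$\Phi \in \mathcal{H}_w$. Every $\Phi \in \mathcal{H}_w$ satisfies $|w \circ \Phi| \le C|w|$ and
$\sigma \circ \Phi \ge \sigma - C|w|$ for some $C$. Hence, for a given $\tau$, it maps $U_{\tau'}$ into $U_\tau$ when
$\tau'$ is small. This shows that the relation $\rightsquigarrow$ is transitive.

By Lemma~\ref{Lem_Step}, each $\theta_* \in [0, 1]$ has a neighbourhood in which $\theta \rightsquigarrow \theta'$ for all
$\theta, \theta'$, with $\tau = 1$. A sufficiently fine partition of $[0, 1]$ now gives $0 \rightsquigarrow 1$.
\end{proof}

\subsection{Existence of Charts}

Let $g \colon E \to \R$ be convex and Lipschitz with constant $L > 0$. In this subsection $\partial g(x) \subset \R^n$
denotes the subdifferential of $g$ along the slice through $x$. Let $R(g)$ be the closed convex hull of the union of all
these sets; it is compact. For $a \in R(g)$ and $\eps > 0$ define
\begin{equation} \label{Gap}
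  e[g, a, \eps](x) = \sup_{v \in \R^n} \big\{ g(x) - g(x + v) + \langle a, v \rangle - \eps|v| \big\}.
\end{equation}
Subtracting this function makes $g$ almost affine on slices. At the same time, its value measures the radius of a ball
on which the subgradients of $g$ avoid $a$.

\begin{lemma} \label{Lem_Gap}
The function $e = e[g, a, \eps]$ has the following properties.
\begin{enumerate}
\item[(i)] $e \ge 0$, $e \in \mathcal{L}$, and $\lip(g - e - \langle a, \cdot \rangle) \le \eps$.
\item[(ii)] If $e(x) > 0$, then the distance from $a$ to $\co \partial g\big( B(x, e(x)/4L) \big)$ is at least $\eps$.
\item[(iii)] If $\partial g(B(x, r))$ lies in a compact convex set $A$ with $d(a, A) \ge 2\eps$, then $e(x) \ge \eps r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking $v = 0$ gives $e \ge 0$. The expression in braces in \eqref{Gap} is $2L$-Lipschitz in $x$. Choose a convex
combination $\sum_k t_k q_k$, with $q_k \in \partial g(x_k)$, within distance $\eps$ of $a$. Then
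$\langle a, v \rangle - \eps|v| \le \sum_k t_k (g(x_k + v) - g(x_k))$, so $e(x) \le 2L \sum_k t_k \|x - x_k\|$. Hence $e$ is
finite and $2L$-Lipschitz. The function $g - e$ is the infimum over $v$ of a jointly convex function. It is therefore
convex, and $e$ is DC. Finally,
$$
  (g - e)(x + u) - \langle a, u \rangle = \inf_{v \in \R^n} \big\{ g(x + v) - \langle a, v \rangle + \eps|v - u| \big\}
$$
is $\eps$-Lipschitz in $u \in \R^n$.

(ii) Choose $v$ for which the expression in braces exceeds $e(x)/2$. It remains positive when $x$ is replaced by any
$x' \in B(x, e(x)/4L)$. Hence $\langle a - q, v \rangle > \eps|v|$ for all $q \in \partial g(x')$ and all such $x'$.

(iii) There is a unit vector $v_0$ with $\langle a - q, v_0 \rangle \ge 2\eps$ for all $q \in A$. Take $v = r v_0$ in
\eqref{Gap}.
\end{proof}

\begin{proposition} \label{Prop_Charts}
Let each coordinate of $F \colon E \to \R^l$ be the difference of two globally Lipschitz convex functions. Let
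$\sigma_0 \in \mathcal{L}$ be nonnegative, and let $K$ be a nonempty compact convex set of $l \times n$ matrices of rank
$l$. Suppose that, on every slice, the Jacobian of $F$ along the slice belongs to $K$ at almost every point where
$\sigma_0 > 0$. Then $F$ is flat at scale $\sigma_0$.
\end{proposition}

\begin{proof}
Write $F = \sum_{i=1}^s g_i y_i$, where $y_i \in \R^l$ and the functions $g_i$ are convex and $L$-Lipschitz. Rescaling
$\sigma_0$, assume that $\lip \sigma_0 \le 1$. Choose a compact convex neighbourhood $K'$ of $K$ that consists of matrices
of rank $l$. Let $\varkappa > 0$ be a lower bound for their $l$-th singular values. The family
$$
  \mathcal{G} = \{ tF + (1 - t)M \mid t \in [0, 1], \ M \in K' \}
$$
is convex, and it is compact for the seminorm $\lip$.

Consider tuples $D = (D_1, \ldots, D_s)$ of nonempty compact convex sets $D_i \subset R(g_i)$. Inclusions and
neighbourhoods of tuples are understood componentwise. Put
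$$
  r_{D, \eps}(x) = \max\big\{ r \in [0, \sigma_0(x)] \bigm| \partial g_i(B(x, r)) \subset D_i^{\eps}
  \text{ for all } i \big\}.
$$
Call $D$ \emph{good} if there is $\eps > 0$ such that every $G \in \mathcal{G}$ is flat at scale $r_{D, \eps}$. For
$D_i = R(g_i)$ one has $r_{D, \eps} = \sigma_0$. It therefore suffices to prove that all tuples are good.

If $D$ is good with constant $\eps$ and $D' \subset D^{\eps/2}$, then $r_{D', \eps/2} \le r_{D, \eps}$, so $D'$ is good.
Every neighbourhood of the intersection of a chain of tuples contains a member of the chain. Hence the intersection of a
chain of tuples that are not good is not good. If the proposition fails, Zorn's lemma thus provides a minimal tuple $D$
that is not good. We show that $D$ is good after all.

\emph{Step 1: a point of $D$.} None of the functions $r_{D, \eps}$ vanishes identically, since otherwise $D$ would be
good. So for every $\eps$ there is a point at which all $g_i$ are differentiable along the slice,
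$\nabla g_i \in D_i^{\eps}$, and the Jacobian of $F$ lies in $K$. Letting $\eps \to 0$ gives $a_i^0 \in D_i$ with
$\sum_i y_i (a_i^0)^T \in K$. Moving these points slightly, we obtain points $a_i$ in the relative interiors of the sets
$D_i$ such that
$$
  M_a := \sum_i y_i a_i^T \in K'.
$$

\emph{Step 2: smaller tuples.} Let $\mathfrak{D}$ be the closure, in the Hausdorff metric, of the family of tuples
$D' \subset D$ such that $a_i \notin D_i'$ for some $i$. It is compact by the Blaschke selection theorem. A closed convex
subset of $D_i$ that misses $a_i$ lies on one side of a hyperplane through $a_i$ in the affine hull of $D_i$. Since $a_i$
is a relative interior point, it follows that $D \notin \mathfrak{D}$. By minimality, all members of $\mathfrak{D}$ are
good.

Choose finitely many $D^{(k)} \in \mathfrak{D}$, good with constants $\eps_k$, such that every member of $\mathfrak{D}$ is
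contained in some $(D^{(k)})^{\eps_k/2}$. Put $\rho = \max_k r_{D^{(k)}, \eps_k}$, or $\rho = 0$ if $\mathfrak{D}$ is empty.
All members of $\mathcal{G}$ are flat at scale $\rho$. Flatness is an open condition and $\mathcal{G}$ is compact, so there
is $\eps_0 \in (0, \varkappa)$ such that
\begin{gather}
  r_{D', \eps_0} \le \rho \quad \text{for all } D' \in \mathfrak{D}, \label{Ind1} \\
  \text{every } G \in \mathcal{L} \text{ within $\lip$-distance } \eps_0 \text{ of } \mathcal{G}
  \text{ is flat at scale } \rho. \label{Ind2}
\end{gather}
Fix $\eps > 0$ with $4\eps(1 + \sum_i |y_i|) \le \eps_0$.

\emph{Step 3: two DC radii.} In the compact set $\{ b \in R(g_i) \mid d(b, D_i) \ge 3\eps \}$ choose a finite subset $N_i$
whose open $\eps$-neighbourhood covers that set. Define
$$
  \sigma = \min\Big\{ \sigma_0, \ \min_{i} \min_{b \in N_i} \frac{e[g_i, b, \eps]}{4L} \Big\}, \qquad
  \omega_i = e[g_i, a_i, 4\eps], \qquad \omega = \max_i \frac{\omega_i}{4L}.
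$$
These functions belong to $\mathcal{L}$. Parts (iii) and (ii) of Lemma~\ref{Lem_Gap} give, respectively, the two
inequalities
\begin{equation} \label{Sandwich}
  \min\{ 1, \eps/4L \}\, r_{D, \eps} \le \sigma \le r_{D, 3\eps}.
\end{equation}
We claim that
\begin{equation} \label{Descent}
  \min\{ \sigma, \omega \} \le \rho.
\end{equation}
Suppose that $r = \min\{ \sigma(x), \omega(x) \} > 0$. Let $A_i$ be the closed convex hull of $\partial g_i(B(x, r))$, and
put $D_i' = D_i \cap A_i^{3\eps}$. By \eqref{Sandwich} we have $A_i \subset D_i^{3\eps}$. Hence $D_i'$ is nonempty and
$A_i \subset (D_i')^{3\eps}$. For an index $i$ attaining the maximum in $\omega(x)$, Lemma~\ref{Lem_Gap}(ii) gives
$d(a_i, A_i) \ge 4\eps$, so $a_i \notin D_i'$. Thus $D' \in \mathfrak{D}$, and $r \le r_{D', \eps_0}(x) \le \rho(x)$ by
\eqref{Ind1}.

\emph{Step 4: deformation to an almost linear mapping.} Let $G = tF + (1 - t)M \in \mathcal{G}$. Put
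$$
  w = t \sum_i \omega_i y_i, \qquad G_0 = G - w, \qquad \Delta = F - \sum_i \omega_i y_i - M_a .
$$
By Lemma~\ref{Lem_Gap}(i), $\lip \Delta \le \eps_0$. For $\theta \in [0, 1]$ we have
$$
  G_0 + \theta w = \big( t\theta F + t(1 - \theta) M_a + (1 - t)M \big) + t(1 - \theta)\Delta,
$$
and the mapping in parentheses belongs to $\mathcal{G}$. Since $|w| \le C\omega$ for some $C$, it follows from \eqref{Ind2}
and \eqref{Descent} that all the mappings $G_0 + \theta w$, including $G$, are flat at scale $\min\{ \sigma, |w| \}$.
Lemma~\ref{Lem_Deform} gives $\tau \in (0, 1]$ and $\Phi \in \mathcal{H}$ such that $G = G_0 \circ \Phi$ on
$U_\tau = \{ |w| \le \tau\sigma \}$.

The matrix $M_0 = t M_a + (1 - t)M$ belongs to $K'$, and $\lip(G_0 - M_0) \le \eps_0$. Choose an $(n - l) \times n$ matrix
$Q_0$ with $|(M_0 v, Q_0 v)| \ge \varkappa|v|$ for all $v$. Then $(G_0, Q_0)$ multiplies distances within each slice by at
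least $\varkappa - \eps_0 > 0$. On $U_\tau$ we have $(G, Q_0 \circ \Phi) = (G_0, Q_0) \circ \Phi$. For small $c > 0$ the
function $\sigma_* = c[\tau\sigma - |w|]_+$ satisfies $B(x, \sigma_*(x)) \subset U_\tau$ for all $x$. Therefore
$(Q_0 \circ \Phi, \sigma_*)$ is a chart for $G$. Finally,
$$
  \tau\sigma \le [\tau\sigma - |w|]_+ + \min\{ \sigma, |w| \}.
$$
So $G$ is flat at scale $\sigma$, and by \eqref{Sandwich} also at scale $r_{D, \eps}$. As $\eps$ does not depend on $G$,
the tuple $D$ is good. This contradiction completes the proof.
\end{proof}

\subsection{Parametric Systems}

Let $X$ and $P$ be Banach spaces. We write $F'_x(x, p; v)$ for the directional derivative of $F(\cdot, p)$ at $x$ in the
direction $v$.

\begin{theorem} \label{Thm_Sub}
Let $F$ be a DC mapping from a neighbourhood of $(\overline{x}, \overline{p}) \in X \times P$ to $\R^l$. Suppose that for
every $\lambda \in \R^l \setminus \{0\}$ there is $v \in X$ such that
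\begin{equation} \label{Rank}
  \limsup_{(x, p) \to (\overline{x}, \overline{p})} \langle \lambda, F'_x(x, p; v) \rangle < 0.
\end{equation}
Then there are a Banach space $Y$ and a DC mapping $Q$ with values in $Y$ such that
$$
  (x, p) \mapsto \big( F(x, p), Q(x, p), p \big)
$$
is a DC homeomorphism of a neighbourhood of $(\overline{x}, \overline{p})$ onto an open subset of
$\R^l \times Y \times P$. In particular, the equation $F(x, p) = y$ has a DC solution $x(y, p)$, defined near
$(F(\overline{x}, \overline{p}), \overline{p})$ and equal to $\overline{x}$ at this point.
\end{theorem}

Without the parameter, the hypothesis says that the Clarke subdifferential of $\langle \lambda, F \rangle$ at
$\overline{x}$ does not contain zero for any $\lambda \ne 0$. For $X = \R^n$ it says that all matrices in Clarke's
generalized Jacobian have rank $l$.

\begin{proof}
The mapping $F$ is locally Lipschitz and the unit sphere of $\R^l$ is compact. Hence there are finitely many sets $V_k$
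covering this sphere, vectors $v_k \in X$ and $c > 0$ such that $\langle \lambda, F'_x(x, p; v_k) \rangle \le -c$ for all
$\lambda \in V_k$ and all $(x, p)$ near $(\overline{x}, \overline{p})$.

Identify the span of the vectors $v_k$ with $\R^n$, and choose a closed complement $X_1$ of it in $X$. Then
$X \times P = \R^n \times Z$ with $Z = X_1 \times P$. Move $(\overline{x}, \overline{p})$ to the origin, and extend the
convex parts of the coordinates of $F$ from a small ball to globally Lipschitz convex functions. The set
$$
  K = \big\{ M \bigm| \|M\| \le \lip F, \ \langle \lambda, M v_k \rangle \le -c \ \text{ for all } k
  \text{ and } \lambda \in V_k \big\}
$$
is compact and convex, and its elements have rank $l$. Proposition~\ref{Prop_Charts} applies with
$\sigma_0 = [r - \|\cdot\|]_+$ and small $r > 0$. It gives a chart $(Q_1, \sigma)$ for $F$ with $\sigma(0) > 0$.

Put $\Theta = (F, Q_1)$, and choose $s > 0$ such that $\sigma(0, z) > s$ for small $z$. By \eqref{Cover}, for $(y, z)$ in an
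open neighbourhood of $(\Theta(0, 0), 0)$ the equation $\Theta(\xi, z) = y$ has exactly one solution with $|\xi| < s$. This
solution is DC in $(y, z)$ by Lemma~\ref{Lem_DC}, applied to the function $|\Theta(\xi, z) - y|$. Thus
$(\xi, z) \mapsto (\Theta(\xi, z), z)$ is a DC homeomorphism near the origin. It remains to take
$Y = \R^{n - l} \times X_1$ and to let $Q$ consist of $Q_1$ and the projection onto $X_1$.
\end{proof}

Now let $J$ and $I$ be disjoint finite sets, and consider the system
\begin{equation} \label{ParSystem}
  f_j(x, p) = y_j, \quad j \in J, \qquad f_i(x, p) \le z_i, \quad i \in I.
\end{equation}
Suppose that the functions $f_k$ are DC in $(x, p)$ and vanish at $(\overline{x}, \overline{p})$. Let $\Sigma_k$ be their
quasidifferential sums in $x$ at this point, obtained from decompositions into jointly convex functions. In this setting
q.d.-MFCQ \cite[Proposition~1]{Dolg} consists of two requirements. The sets $\Sigma_j$, $j \in J$, must be linearly
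independent. There must also be $\overline{v} \in X$ such that $\langle \cdot, \overline{v} \rangle$ vanishes on these sets
and is negative on the sets $\Sigma_i$, $i \in I$.

\begin{corollary} \label{Cor_MFCQ}
Under q.d.-MFCQ, Theorem~\ref{Thm_Sub} applies, with parameter $(p, z)$, to the mapping with components $f_j$, $j \in J$,
and $\max_{i \in I} (f_i - z_i)$. In the resulting local DC coordinates the solution set of \eqref{ParSystem} is
$\{ y \} \times (-\infty, 0] \times Y$. If $I = \emptyset$, the last component and the half-line are omitted.
\end{corollary}

\begin{proof}
Let $(\lambda, \mu) \ne 0$, where $\mu$ multiplies the last component. If $\mu \ne 0$, take
$v = (\sign \mu)\, \overline{v}$. The derivative of the maximum in the direction $v$ is the derivative of one of the
functions $f_i$. Hence \eqref{Rank} follows from the bounds \eqref{DirDer} for cluster values. If $\mu = 0$, separate the
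origin from the weak$^*$ compact convex set $\sum_j \lambda_j \Sigma_j$ and use the same bounds.
\end{proof}

In general the mapping $Q$ in Theorem~\ref{Thm_Sub} cannot be linear. The next example uses a classical sign pattern
(an $L$-matrix, see \cite{BrualdiShader}); compare \cite{BartlFabian}.

\begin{example} \label{Ex_NoLinear}
Let $\mathcal{M}$ be the convex set of $3 \times 4$ matrices whose rows have the strict signs $(+,+,-,-)$, $(+,-,+,-)$ and
$(+,-,-,+)$. The signs of any $\lambda \in \R^3 \setminus \{0\}$ agree weakly with those of some column or of its negative.
So all matrices in $\mathcal{M}$ have rank $3$.

Each row has both signs among any three entries. Hence every vector $u$ with at least three positive coordinates spans
the kernel of some $M \in \mathcal{M}$. Such pairs $(M, u)$ form a connected set, because the vectors $u$ form a
star-shaped set, and the corresponding matrices form convex sets and can be chosen locally continuously in $u$.
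Consequently, the matrix obtained from $M$ by appending a row $b$ has determinant $c(M, u) \langle b, u \rangle$, where
$c(M, u) \ne 0$ has constant sign.

For $k = 1, \ldots, 4$ put $u^k = (1,1,1,1)^T - 4e_k$. Choose $M^k \in \mathcal{M}$ with $M^k u^k = 0$ and with first column
$(1,1,1)^T$. Define $F \colon \R^4 \to \R^3$ by
$$
  f_j(x) = x_1 + \sum_{i=2}^4 \Big( M^1_{ji} x_i + \sum_{k=2}^4 (M^k_{ji} - M^{k-1}_{ji}) [x_i - k x_1^2]_+ \Big).
$$
The generalized Jacobian of this DC mapping at the origin lies in $\mathcal{M}$. On the set where
$k x_1^2 < x_i < (k + 1)x_1^2$ for $i = 2, 3, 4$, the Jacobian is $M^k + O(|x_1|)$. If $(F, \langle b, \cdot \rangle)$ were
bi-Lipschitz near the origin, the four numbers $\langle b, u^k \rangle$ would be nonzero and of one sign. This is
impossible, since $\sum_k u^k = 0$.
\end{example}

\section{Linearization and Metric Regularity}
\label{Sec_Lin}

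From now on the underlying space is $\R^n$, so that $Z = \{0\}$, and the reference point is the origin. Fix pairs
$\mathscr{D}_k = [\underline{\partial}_k, \overline{\partial}_k]$, $1 \le k \le l$, of nonempty compact convex subsets of
$\R^n$.

\begin{definition}
A \emph{realization} of these pairs is a mapping $F = (f_1, \ldots, f_l)$, defined near the origin, such that $F(0) = 0$
and $f_k = g_k - h_k$ for convex functions with $[\partial g_k(0), -\partial h_k(0)] = \mathscr{D}_k$.
\end{definition}

Every realization satisfies $F(x) = H(x) + o(|x|)$, where
$$
  H_k(u) = \max_{a \in \underline{\partial}_k} \langle a, u \rangle + \min_{b \in \overline{\partial}_k} \langle b, u \rangle .
$$
The mapping $H$ is itself a realization. Adding a polynomial mapping without constant and linear terms to a realization
gives another one. The \emph{face sums} in a direction $u$ are the compact convex sets
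$$
  S_k(u) = \argmax_{a \in \underline{\partial}_k} \langle a, u \rangle
  + \argmin_{b \in \overline{\partial}_k} \langle b, u \rangle .
$$
Note that $\langle q, u \rangle = H_k(u)$ for $q \in S_k(u)$, and that $S_k(0)$ is the whole quasidifferential sum. For
$|u| = 1$ and $\eta > 0$ put
$$
  \sigma_{u, \eta}(x) = \big[ \min\{ \eta - |x|, \ \langle x, u \rangle - (1 - \eta)|x| \} \big]_+ .
$$
This function belongs to $\mathcal{L}$ and is positive exactly on a truncated open cone around $u$.

\begin{lemma} \label{Lem_Faces}
Let $|u| = 1$.
\begin{enumerate}
\item[(i)] For every realization and every $\eps > 0$ there is $\eta > 0$ such that
$[\mathscr{D} f_k(x)]^+ \subset S_k(u)^{\eps}$ for all $k$ whenever $\sigma_{u, \eta}(x) > 0$.
\item[(ii)] For any $q_k \in S_k(u)$ there are a realization and $c > 0$ such that $f_k(x) = \langle q_k, x \rangle$ for
all $k$ on the balls $B(tu, ct^2)$, $0 < t < 1$.
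\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x_\nu \to 0$, $x_\nu/|x_\nu| \to u$, and $a_\nu \in \partial g_k(x_\nu)$ with $a_\nu \to a$. Then
$a \in \partial g_k(0)$. Monotonicity gives $\langle a_\nu - a', x_\nu \rangle \ge 0$ for all $a' \in \partial g_k(0)$, so $a$
maximizes $\langle \cdot, u \rangle$ on $\partial g_k(0)$. The same applies to $h_k$, and the claim follows from the local
boundedness of subdifferentials.

(ii) Write $q_k = a_k + b_k$ according to the definition of $S_k(u)$, and set
\begin{align*}
  g_k(x) &= \max\Big\{ \max_{a \in \underline{\partial}_k} \langle a, x \rangle, \ \langle a_k, x \rangle + |x|^2 \Big\}, \\
  h_k(x) &= \max\Big\{ \max_{b \in \overline{\partial}_k} \langle -b, x \rangle, \ \langle -b_k, x \rangle + |x|^2 \Big\}.
\end{align*}
These functions define a realization. At $x = tu$ the second entry of each outer maximum exceeds the first by $t^2$. Hence
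it is still the larger one on $B(tu, ct^2)$ if $c$ is small.
\end{proof}

\subsection{Linearization}

\begin{theorem} \label{Thm_Lin}
Let $l \le n$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] the sets $S_1(u), \ldots, S_l(u)$ are linearly independent for every $u \ne 0$;
\item[(b)] for every realization $F$ there is a DC homeomorphism $\Phi$ between neighbourhoods of the origin such that
$\Phi(x) = x + o(|x|)$ and $F = H \circ \Phi$;
\item[(c)] for every realization $F$ there is a homeomorphism $\Phi$ between neighbourhoods of the origin such that
$\Phi(0) = 0$ and $F = H \circ \Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). We may assume that $g_k$ and $h_k$ are Lipschitz and convex on $\R^n$. Put $w = F - H$ and
$G_\theta = H + \theta w$. For a unit vector $u$ choose $\eps > 0$ such that the sets $S_k(u)^{\eps}$ are linearly
independent. Let $K_u$ be the compact convex set of matrices whose $k$-th row belongs to $S_k(u)^{\eps}$ for each $k$.

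Apply Lemma~\ref{Lem_Faces}(i) to both $F$ and $H$. It gives $\eta(u) > 0$ such that the Jacobian of each $G_\theta$,
$\theta \in [0, 1]$, belongs to $K_u$ almost everywhere on $\{ \sigma_{u, \eta(u)} > 0 \}$. By
Proposition~\ref{Prop_Charts}, each $G_\theta$ is flat at scale $\sigma_{u, \eta(u)}$.

By compactness of the unit sphere, some finite sum $\sigma$ of these functions satisfies $\sigma(x) \ge c|x|$ near the
origin, with $c > 0$. Lemma~\ref{Lem_Deform} gives $\Phi \in \mathcal{H}_w$ such that $F = H \circ \Phi$ on
$\{ |w| \le \tau\sigma \}$. Since $w(x) = o(|x|)$, this set is a neighbourhood of the origin and $\Phi(x) = x + o(|x|)$.

The implication (b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). If (a) fails, Lemma~\ref{Lem_Faces}(ii) gives a realization $F^1$ that maps open balls arbitrarily
close to the origin into a hyperplane.

Now consider the realizations $H + \pi$, where $\pi$ is a homogeneous quadratic mapping. For $x \ne 0$ the linear map
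$\pi \mapsto \pi'(x)$ is onto the space of $l \times n$ matrices. By the theorems of Rademacher and Fubini, there is $\pi$
such that $F^2 = H + \pi$ has a derivative of rank $l$ almost everywhere. By Brouwer's fixed point theorem, a continuous
mapping with a surjective derivative at a point sends every neighbourhood of this point onto a neighbourhood of its
value. Thus $F^2$ maps no nonempty open set into a hyperplane. But (c) would give $F^1 = F^2 \circ \Phi$ for a
homeomorphism $\Phi$ near the origin, which is impossible.
\end{proof}

\begin{remark}
Theorem~\ref{Thm_Lin} is a first order nonsmooth counterpart of the Kuiper--Kuo theorem on the sufficiency of jets
\cite{Kuo} and of its converse \cite{BL}. The use of the segment joining a mapping to its approximation comes from that
theory. There one integrates a vector field; here that step is replaced by Lemma~\ref{Lem_Deform} and
Proposition~\ref{Prop_Charts}.
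\end{remark}

\subsection{Metric Regularity}

Split $\{ 1, \ldots, l \}$ into disjoint sets $J$ and $I$. For a realization $F$ and $y \in \R^l$, let $\Omega(y)$ be the
solution set of the system
\begin{equation} \label{System}
  f_j(x) = y_j, \quad j \in J, \qquad f_i(x) \le y_i, \quad i \in I.
\end{equation}
Let $\Pi \colon \R^l \to \R^l$ replace the coordinates with indices in $I$ by their positive parts, and put
$\psi_y(x) = |\Pi(F(x) - y)|$. The system is \emph{metrically regular} if $d(x, \Omega(y)) \le C\psi_y(x)$ for some $C$ and
all $(x, y)$ near the origin. Denote
$$
  \Lambda = \{ \lambda \in \R^l \mid |\lambda| = 1, \ \lambda_i \ge 0 \text{ for } i \in I \}.
$$

\begin{definition}
The \emph{face condition} holds in a direction $u \ne 0$ if $0 \notin \sum_k \lambda_k S_k(u)$ for all
$\lambda \in \Lambda$.
\end{definition}

For $I = \emptyset$ this is the linear independence of the face sums. Since $S_k(u) \subset S_k(0)$, q.d.-MFCQ implies the
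face condition in every direction.

We record two facts used in the next two proofs. Put
$\delta(x, \lambda) = d\big( 0, \sum_k \lambda_k [\mathscr{D} f_k(x)]^+ \big)$. If $\psi_y(x) > 0$ and
$\lambda = \Pi(F(x) - y)/\psi_y(x)$, then $\lambda \in \Lambda$ and $\psi_y'(x, v) = \langle \lambda, F'(x, v) \rangle$. By
\eqref{DirDer} and the separation theorem,
\begin{equation} \label{Slope}
  \min_{|v| = 1} \psi_y'(x, v) \le -\delta(x, \lambda) \qquad \text{whenever } \delta(x, \lambda) > 0.
\end{equation}
Next, by Lemma~\ref{Lem_Faces}(i),
\begin{equation} \label{Limit}
  x_\nu \to 0, \quad \frac{x_\nu}{|x_\nu|} \to u, \quad \lambda^\nu \to \lambda, \quad \delta(x_\nu, \lambda^\nu) \to 0
  \quad \Longrightarrow \quad 0 \in \sum_k \lambda_k S_k(u).
\end{equation}

\begin{theorem} \label{Thm_MR}
System \eqref{System} is metrically regular for every realization if and only if both of the following hold:
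\begin{enumerate}
\item[(a)] the face condition holds in every direction $u \ne 0$;
\item[(b)] each $H_j$, $j \in J$, takes both signs, and each $H_i$, $i \in I$, takes a negative value.
\end{enumerate}
If $J \ne \emptyset$ and $l \ge 2$, then (b) follows from (a). In particular, for $I = \emptyset$ and $2 \le l \le n$,
metric regularity of all realizations is equivalent to each statement of Theorem~\ref{Thm_Lin}.
\end{theorem}

\begin{proof}
If (b) fails, then for $F = H$ there are arbitrarily small $y$ with $\Omega(y) = \emptyset$. If (a) fails, then
$\sum_k \lambda_k q_k = 0$ for some unit vector $u$, some $q_k \in S_k(u)$ and some $\lambda \in \Lambda$. For the
realization from Lemma~\ref{Lem_Faces}(ii), the function $\langle \lambda, F \rangle$ vanishes on $B(tu, ct^2)$. Let
$y = F(tu) - s\lambda$ with $s > 0$. Every $x \in \Omega(y)$ satisfies
$\langle \lambda, F(x) \rangle \le \langle \lambda, y \rangle = -s$. Hence $d(tu, \Omega(y)) \ge ct^2$, while
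$\psi_y(tu) = s$. Taking $s = t^3$ and letting $t \to 0$ rules out metric regularity.

Now assume (a), and consider the continuous function $\mu(\lambda) = \min_{|v| = 1} \langle \lambda, H(v) \rangle$ on
$\Lambda$. Suppose that $\mu(\lambda) = 0$, with the minimum attained at $u$. Then $u$ is a global minimizer of
$\langle \lambda, H \rangle$. The quasidifferential sum of $H_k$ at $u$ is $S_k(u)$, so \eqref{DirDer} gives
$0 \in \sum_k \lambda_k S_k(u)$, contrary to (a). Thus $\mu$ has no zeros.

Condition (b) says that $\mu$ is negative at all the vectors $\pm e_k$ that belong to $\Lambda$. For $l = 1$ these vectors
exhaust $\Lambda$, and for $l \ge 2$ the set $\Lambda$ is connected. Hence (b) is equivalent to $\mu < 0$ on $\Lambda$. For
$j \in J$ one has $\mu(e_j) + \mu(-e_j) \le 0$. So $\mu < 0$ holds automatically when $J \ne \emptyset$ and $l \ge 2$.

Finally, assume (a) and (b), and let $F$ be a realization. By \eqref{Limit} there is $c > 0$ such that
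$\delta(x, \lambda) \ge c$ for all $\lambda \in \Lambda$ and all small $x \ne 0$. Decreasing $c$, we also have $\mu \le -c$ on
$\Lambda$. Consequently, $\min_{|v| = 1} \psi_y'(x, v) \le -c$ whenever $x$ is small and $\psi_y(x) > 0$. For $x \ne 0$ this
follows from \eqref{Slope}, and for $x = 0$ from the bound on $\mu$. Such a uniform rate of descent implies metric
regularity \cite[Theorem~1]{Dolg}; see also \cite{Ioffe}.
\end{proof}

\begin{example}
For the natural quasidifferential of $|x_1| - |x_2|$ at the origin, every element of $S_1(u)$ has first coordinate
$\sign u_1$ if $u_1 \ne 0$, and second coordinate $-\sign u_2$ if $u_2 \ne 0$. Hence every DC function with this
quasidifferential is metrically regular and equals $|x_1| - |x_2|$ in suitable local DC coordinates. Neither q.d.-MFCQ
(see \cite[Example~3]{Dolg}) nor Clarke's rank condition holds for $|x_1| - |x_2|$.
\end{example}

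\begin{remark}
No condition on the quasidifferentials at one point can characterize the regularity of an individual mapping. The pair
$[\{0\} \times [0, 2], \{0\} \times [-1, 1]]$ has the metrically regular realization $x_2 = (x_2 + |x_2|) - |x_2|$. The face
condition fails for $u = (1, 0)^T$, so this pair also has a realization that is not metrically regular. As this example
shows, the face condition depends on the chosen pairs. It is unchanged, however, when $\mathscr{D}_k$ is replaced by
$[\underline{\partial}_k + A, \overline{\partial}_k - A]$ with $A$ compact and strictly convex.
\end{remark}

\section{Error Bounds and Optimality Conditions}
\label{Sec_Opt}

For a realization $F$, consider the problem
$$
  \min f_0(x) \quad \text{subject to} \quad f_j(x) = 0, \quad j \in J, \qquad f_i(x) \le 0, \quad i \in I.
  \eqno{(\mathcal{P})}
$$
Its feasible set is $\Omega = \Omega(0)$, and its linearized cone is $T = \{ u \mid \Pi H(u) = 0 \}$. The constraints have
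a \emph{local error bound} if $d(x, \Omega) \le C\psi_0(x)$ for some $C$ and all small $x$. For this property only the
directions in $T$ matter.

\begin{theorem} \label{Thm_EB}
Every realization has a local error bound if and only if the face condition holds in every direction
$u \in T \setminus \{0\}$. In this case, for every realization there is a DC homeomorphism $\Phi$ between neighbourhoods
of the origin such that $\Phi(x) = x + o(|x|)$ and
$$
  x \in \Omega \iff \Phi(x) \in T.
$$
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\sum_k \lambda_k q_k = 0$, where $u \in T$ is a unit vector, $q_k \in S_k(u)$ and
$\lambda \in \Lambda$. Add $|x|^4 \lambda$ to the realization from Lemma~\ref{Lem_Faces}(ii). The resulting realization $F$
satisfies $\langle \lambda, F(x) \rangle = |x|^4 > 0$ on $B(tu, ct^2)$ for small $t$, so $d(tu, \Omega) \ge ct^2$. On the
other hand, $F(tu) = tH(u) + t^4\lambda$, and hence $\psi_0(tu) \le t^4$. Thus there is no error bound.

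\emph{Sufficiency.} By Ekeland's principle, it is enough to show that $\psi_0$ has a uniform rate of descent at the
infeasible points near the origin \cite{Ioffe}. If it does not, then by \eqref{Slope} there are infeasible points
$x_\nu \to 0$ such that $\delta(x_\nu, \lambda^\nu) \to 0$, where $\lambda^\nu = \Pi F(x_\nu)/\psi_0(x_\nu)$. Passing to a
subsequence, assume that $x_\nu/|x_\nu| \to u$ and $\lambda^\nu \to \lambda \in \Lambda$. By \eqref{Limit},
$0 \in \sum_k \lambda_k S_k(u)$. Multiplying by $u$ gives $\langle \lambda, H(u) \rangle = 0$. Therefore
$$
  |\Pi H(u)| = \lim_{\nu \to \infty} \frac{\psi_0(x_\nu)}{|x_\nu|}
  = \lim_{\nu \to \infty} \frac{\langle \lambda^\nu, F(x_\nu) \rangle}{|x_\nu|} = \langle \lambda, H(u) \rangle = 0.
$$
So $u \in T$, and the face condition fails in this direction, a contradiction.

\emph{The homeomorphism.} Assume that $g_k$ and $h_k$ are Lipschitz and convex on $\R^n$. A subscript $J$ will denote the
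components with indices in $J$. Put
$$
  \widehat{F} = \big( F_J, \max_{i \in I} f_i \big), \quad \widehat{H} = \big( H_J, \max_{i \in I} H_i \big), \quad
  w = \widehat{F} - \widehat{H}, \quad G_\theta = \widehat{H} + \theta w = (P_\theta, p_\theta),
$$
where the last component is omitted if $I = \emptyset$. Then $w(x) = o(|x|)$, and the sets
$\Omega_\theta = \{ P_\theta = 0, \ p_\theta \le 0 \}$ satisfy $\Omega_0 = T$ and $\Omega_1 = \Omega$ near the origin.

Let $T_0 = \widehat{H}^{-1}(0) \subset T$. For a unit vector $u \in T$, the face condition shows that the sets $S_j(u)$,
$j \in J$, are linearly independent. If $u \in T_0$ and $I \ne \emptyset$, they remain so after adjoining the set
$$
  \co \bigcup \{ S_i(u) \mid i \in I, \ H_i(u) = 0 \}.
$$
For such $u$ and small $\eta$, only the indices with $H_i(u) = 0$ can attain either of the two maxima on
$\{ \sigma_{u, \eta} > 0 \}$. Hence Lemma~\ref{Lem_Faces}(i) and Proposition~\ref{Prop_Charts} apply as in the proof of
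Theorem~\ref{Thm_Lin}. We obtain functions $\rho_0$, $\rho$ and cones $V_0$, $V$, generated by neighbourhoods in the unit
sphere of the unit vectors of $T_0$ and $T$, with the following properties. Each $G_\theta$ is flat at scale $\rho_0$, and
each $P_\theta$ is flat at scale $\rho$. For some $c > 0$ and all small $x$, we have $\rho_0(x) \ge c|x|$ on $V_0$ and
$\rho(x) \ge c|x|$ on $V$.

Fix $\theta_* \in [0, 1]$. Apply Lemma~\ref{Lem_Step} to $G_{\theta_*}$, $\rho_0$ and $w$, obtaining $W$. Apply it again to
$P_{\theta_*}$, $\rho$ and $w' = (w - W)_J$, obtaining $W'$. For $\theta, \theta'$ near $\theta_*$ and
$\delta = \theta' - \theta$ we get $\Phi_1 \in \mathcal{H}_w$ and $\Phi_2 \in \mathcal{H}_{w'} \subset \mathcal{H}_w$ with
$$
  G_\theta \circ \Phi_1 = G_\theta + \delta W, \qquad
  (P_\theta + \delta W_J) \circ \Phi_2 = P_\theta + \delta W_J + \delta W'.
$$
If $J = \emptyset$, take $\Phi_2 = \id$. Let $\Phi = \Phi_1 \circ \Phi_2$. Both $G_\theta \circ \Phi$ and $G_{\theta'}$ have
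the form $\widehat{H} + o(|x|)$. We check that $x \in \Omega_{\theta'}$ if and only if $\Phi(x) \in \Omega_\theta$ for all
small $x \ne 0$.
\begin{enumerate}
\item If $x \in V_0$, then $W(x) = w(x)$ and $\Phi_2(x) = x$, so $G_\theta(\Phi(x)) = G_{\theta'}(x)$.
\item If $x \notin V$, then $|\Pi H(x)|/|x|$ is bounded away from zero, and neither inclusion holds.
\item If $x \in V \setminus V_0$, then $W'(x) = w'(x)$, so $P_\theta(\Phi(x)) = P_{\theta'}(x)$. Where this common value is
zero, $H_J(x) = o(|x|)$. Since $|\widehat{H}(x)|/|x|$ is bounded away from zero outside $V_0$, this requires
$I \ne \emptyset$, and both $p_\theta(\Phi(x))$ and $p_{\theta'}(x)$ have the sign of $\max_{i \in I} H_i(x)$.
\end{enumerate}
Composing these homeomorphisms along a sufficiently fine partition of $[0, 1]$ gives the required element of
$\mathcal{H}_w$.
\end{proof}

\begin{corollary}
Let the face condition hold in every direction $u \in T \setminus \{0\}$, and let $f_0$ be DC near the origin. Then the
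problem $(\mathcal{P})$ is locally equivalent to minimizing the DC function $f_0 \circ \Phi^{-1}$ over the cone $T$, and
this function has the same directional derivative at the origin as $f_0$. If the origin is a local solution of
$(\mathcal{P})$, then the $\ell_1$ penalty function is locally exact there, and the optimality conditions of
\cite[Theorem~3]{Dolg} hold.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{Thm_EB}, because $f_0$ is locally Lipschitz and
$\Phi^{-1}(x) = x + o(|x|)$. As noted in the remark after \cite[Theorem~3]{Dolg}, the remaining assertions require only a
local error bound, which Theorem~\ref{Thm_EB} provides.
\end{proof}

When Theorem~\ref{Thm_Sub} applies, equality constraints can be removed altogether. In the coordinates $(F, Q)$, minimizing
a DC function subject to $F(x) = 0$ is locally an unconstrained DC problem in the space $Y$.

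\begin{remark}
Assumptions on exposed faces of quasidifferentials appear in Shapiro's constraint qualification \cite{Shapiro} and in the
general position condition of \cite{DemRub}, where they serve as sufficient conditions. The sufficiency argument for the
error bound above follows the pattern of Gfrerer's directional condition for metric subregularity \cite{Gfrerer}.
Theorem~\ref{Thm_EB} adds that no weaker condition on the quasidifferentials guarantees an error bound, and that the same
condition identifies the feasible set with its linearized cone by a DC change of variables.
\end{remark}

\end{document}
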